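\documentclass[11pt,a4paper,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\NBC}{\operatorname{NBC}}
\newcommand{\ulim}{\lim\nolimits_{\mU}}
\newcommand{\qbin}[3]{\genfrac{[}{]}{0pt}{}{#1}{#2}_{#3}}

\title{\textbf{Densities of Linear Codes over a Fixed Field\\ at the Threshold between Dense and Sparse}}
\author{Claude}
\date{Autonomous unpublished manuscript}

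\begin{document}
\maketitle

\begin{abstract}
We study the density of linear codes with prescribed minimum distance in an arbitrary translation-invariant metric, in the range where the volume of the ball does not decide it. Over a fixed finite field, and with dimension and codimension tending to infinity, we show that every limit of the density in this range is a Poisson factor times a product of local densities. These come from codes of bounded dimension over subfields. We deduce a necessary and sufficient condition for sparsity over a fixed field. We also sharpen the general upper bound of Gruica, Horlemann, Ravagnani and Willenborg, and compute the asymptotic densities of MDS and MSRD codes that are linear over a fixed subfield of a growing alphabet.
\end{abstract}

\section*{Introduction}

How likely a random linear code is to have large minimum distance is one of the oldest questions in coding theory. The answer can be sensitive to the field of linearity. For instance, $\F_{q^m}$-linear maximum rank distance (MRD) codes are dense for large $m$~\cite{NHRR}, while $\F_q$-linear ones are sparse for large $q$, apart from a few parameter sets~\cite{GR}.

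Gruica, Horlemann, Ravagnani and Willenborg~\cite{GHRW} explained such phenomena by one result that applies to translation-invariant metrics in general. Consider the $\F_Q$-linear codes of codimension $r$, and let $\delta$ be the proportion of them having minimum distance at least $d$. Write the number of one-dimensional subspaces spanned by vectors of weight less than $d$ as $\lambda Q^r$. Asymptotically, the bounds of~\cite[Corollary~2.4 and Theorems~3.5--3.8]{GHRW} read\footnote{We follow the numbering of the arXiv version of August 2022. Its asymptotic statements have $(1-1/Q)\lambda$ in place of $\lambda$. For fixed $Q$ the lower bound needs $\lambda$, as Theorem~\ref{thm:mds} below shows for $Q=3$ and $n=d=2$.}
\begin{equation}\tag{$*$}\label{eq:old}
1-\lambda\ \le\ \delta\ \le\ \frac{1}{1+\lambda}.
\end{equation}
Hence good codes are dense if $\lambda\to0$ and sparse if $\lambda\to+\infty$. At the \emph{threshold}, where $\lambda$ has a finite positive limit, these bounds do not give the limit of $\delta$, and for $\lambda\ge1$ they do not tell whether it is zero. Over a fixed field, this is the situation for codes at the Gilbert--Varshamov bound. It is also the situation for maximum distance separable (MDS) codes over a growing alphabet, whose sparsity is left open in~\cite[Remark~4.9]{GHRW}.

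Threshold limits are known in several particular metrics. Antrobus and Gluesing-Luerssen~\cite{AG} treated MRD codes with two columns, and Asgarli, Duan, Kaplan and Lai~\cite{ADKL} settled the threshold case for $\F_q$-linear rank-metric codes as $q\to+\infty$. Poisson laws in the Hamming metric appear in~\cite{HHLT,App,Qiu}. For general sets of forbidden vectors, the closest results we know of are those of Mikhailov~\cite{Mik} and of Kopyttsev and Mikhailov~\cite{KM}. They obtain Poisson-type laws, and so the value $e^{-\lambda}$, when the set has asymptotically few linear relations. This excludes balls with additive structure, such as those that define MDS codes. Among bounds that use only the size of the set, the best lower bound is due to Metsch~\cite{Met}, and for $Q=2$ the extremal problem for the upper bound was solved by Bezrukov and Blokhuis~\cite{BB}. Upper bounds of the type~\eqref{eq:old} also follow from eigenvalue methods; see~\cite{DSV}.

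\paragraph*{Our contribution.}
We treat the threshold over a fixed field with no assumption on the shape of the ball. Suppose that $Q$ is fixed, that $\lambda$ is bounded, and that dimension and codimension tend to infinity. Our main result, Theorem~\ref{thm:main}, replaces~\eqref{eq:old} by the identity
\[
\lim\delta=e^{-\lambda_0}\prod_\gamma\delta_\gamma .
\]
The limit is taken along any non-principal ultrafilter, so every accumulation point of $\delta$ is covered. The index $\gamma$ runs over classes of additive subgroups of order comparable to $Q^r$. The factor $\delta_\gamma$ is defined by counting codes of bounded dimension, over a subfield, inside these subgroups. The number $\lambda_0$ is the part of $\lambda$ that no such subgroup captures.

From this we obtain a characterization of sparsity (Theorem~\ref{thm:sparse}). Let $\beta Q^r$ be the least number of further one-dimensional subspaces that must be forbidden in order to leave no good code at all. For fixed $Q$ and an arbitrary sequence of metrics and parameters,
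\[
\delta\to0\qquad\text{if and only if}\qquad\min\{\beta,1/\lambda\}\to0 .
\]
So at the threshold good codes are sparse only when a negligible enlargement of the ball would rule out their existence.

We also show that the upper bound in~\eqref{eq:old} is never attained over a fixed field when the dimension grows and $\lambda$ has a finite positive limit (Theorem~\ref{thm:upper}). For large $\lambda$ we gain a factor $1-1/Q$, which is optimal for $Q=2$. Finally, we compute the asymptotic densities of MDS codes and of maximum sum-rank distance (MSRD) codes with a fixed field of linearity and a growing alphabet. They are positive, which answers the question of~\cite[Remark~4.9]{GHRW}. Our upper bound holds for all $Q$, but we do not determine threshold limits for $Q\to+\infty$, and we do not consider nonlinear codes.

\medskip
\noindent\textbf{Outline.} Section~\ref{sec:prelim} fixes the notation and states the tools we quote. Section~\ref{sec:bounds} contains two non-asymptotic bounds. The product formula and the sparsity criterion are proved in Section~\ref{sec:asy}, and the formula is applied in Sections~\ref{sec:mds} and~\ref{sec:msrd}.

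\section{Preliminaries}\label{sec:prelim}

\subsection{Codes, Cones and Densities}

Let $F=\F_Q$ have characteristic $p$, and let $V$ be an $N$-dimensional $F$-space with a translation-invariant metric $D$. The setting of~\cite{GHRW} is $V=\F_{q^m}^n$, with $m=\ell s$, $Q=q^\ell$ and $N=ns$. A \emph{code} is an $F$-subspace of a prescribed dimension $1\le k\le N$. We put
\[
r:=N-k,\qquad R:=Q^r .
\]
A \emph{point} is a one-dimensional $F$-subspace, and a \emph{cone} is a subset of $V\setminus\{0\}$ closed under multiplication by $F^*$. The points of a cone are those spanned by its elements. Subgroups of $V$ are always additive. A code has minimum distance at least $d$ exactly when it is disjoint from the cone
\[
B:=\{cx : c\in F^*,\ 0<D(x,0)<d\}.
\]
We call such a code \emph{good}. In the Hamming, rank and sum-rank metrics, $B$ is the ball of radius $d-1$ with its center removed. Every cone $B$ arises from some metric: take $d=2$, and let distinct vectors have distance $1$ or $2$ according to whether or not their difference is in $B$.

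\begin{definition}
The \emph{density} $\delta$ is the proportion of good codes among all codes. We let
\[
\lambda:=\frac{|B|}{(Q-1)R},\qquad \beta:=\min_S\frac{|S|}{(Q-1)R},
\]
where $S$ runs over the cones for which $B\cup S$ meets every code. Good codes are \emph{sparse} along a sequence of parameters if $\delta\to0$.
\end{definition}

We need versions of these quantities inside subgroups, and a version for random parity checks.

\begin{notation}
Let $E$ be a subfield of $F$ and let $G$ be an $E$-subspace of $V$. Put
\[
\lambda_E(G):=\frac{|B\cap G|}{(|E|-1)R},\qquad \kappa_E(G):=\Pr[\,B\cap\ker h=\emptyset\,],
\]
where $h:G\to F^r$ is a uniformly random $E$-linear map. If $|G|\ge R$, let $\delta_E(G)$ be the proportion of the $E$-subspaces of index $R$ in $G$ that are disjoint from $B$. Thus $\delta=\delta_F(V)$. We write $\kappa:=\kappa_F(V)$.
\end{notation}

\begin{lemma}\label{lem:basic}
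Let $G\subseteq G'$ be $E$-subspaces of $V$.
\begin{itemize}
\item[(i)] If $|G|=R|E|^a$ with $a\ge0$, then $\max\{1/4,\,1-|E|^{-a}\}\,\delta_E(G)\le\kappa_E(G)\le\delta_E(G)$.
\item[(ii)] We have $\bigl(1-\lambda_E(G')+\lambda_E(G)\bigr)\kappa_E(G)\le\kappa_E(G')\le\kappa_E(G)$. In particular, $\kappa_E(G')\ge1-\lambda_E(G')$.
\item[(iii)] Replacing $B$ by $B\setminus Z$, for a cone $Z$, changes $\kappa_E(G)$ by at most $|Z|/R$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The kernel of $h$ has $E$-dimension at least $a$. By symmetry, a random $a$-dimensional subspace of it is uniformly distributed among the $a$-dimensional subspaces of $G$. This gives the upper bound. The map $h$ is onto with probability at least $\prod_{i>a}(1-|E|^{-i})\ge\max\{1/4,1-|E|^{-a}\}$, and conditionally on this its kernel is a uniform subspace of index $R$. This gives the lower bound.

(ii) Let $h$ be uniform on $G'$. Its restriction to $G$ is uniform. Given this restriction, each vector of $G'\setminus G$ lies in $\ker h$ with probability $1/R$. Apply the union bound to the $E^*$-orbits in $B\cap(G'\setminus G)$. The last assertion is the case $G=\{0\}$.

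(iii) The kernel meets $Z$ with probability at most $|Z|/R$.
\end{proof}

\subsection{Tools from Matroid Theory and Additive Combinatorics}

For a loopless matroid $M$ on a linearly ordered finite set $P$, a \emph{broken circuit} is a circuit with its least element removed. Let $\NBC(M)$ be the family of subsets of $P$ that contain no broken circuit. Whitney's theorem (see~\cite{Whi} and~\cite[Section~7.4]{Bjo}) states that
\begin{equation}\label{eq:whitney}
\chi(M):=\sum_{S\subseteq P}(-1)^{|S|}R^{-\rk_M(S)}=\sum_{S\in\NBC(M)}(-1/R)^{|S|}.
\end{equation}
The function $\chi$ is multiplicative over direct sums. If $M$ is the matroid of $E$-linear dependence on the $E^*$-orbits in $B\cap G$, then inclusion--exclusion gives $\chi(M)=\kappa_E(G)$. This is the Critical Theorem of Crapo and Rota~\cite{CR}.

The \emph{additive energy} of $A\subseteq V$ is $\mE(A):=|\{(x_1,x_2,x_3,x_4)\in A^4:x_1+x_2=x_3+x_4\}|$.

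\begin{theorem}[see \cite{BS,Gow,Ruz}]\label{thm:bsg}
For all $\varepsilon,\Lambda>0$ there is $\theta=\theta(p,\varepsilon,\Lambda)>0$ with the following property. If $A\subseteq V$ satisfies $|A|\le\Lambda R$ and $\mE(A)\ge\varepsilon R^3$, then some subgroup $G$ has $|G|\le R/\theta$ and $|A\cap G|\ge\theta R$.
\end{theorem}

Indeed, the hypotheses give $|A|\ge\varepsilon^{1/3}R$ and $\mE(A)\ge\varepsilon\Lambda^{-3}|A|^3$. The Balog--Szemer\'edi--Gowers theorem provides $A'\subseteq A$ with $|A'|\ge|A|/K$ and $|A'+A'|\le K|A'|$, where $K=K(\varepsilon,\Lambda)$. By Ruzsa's theorem, $A'$ lies in a subgroup of order at most $K^2p^{K^4}|A'|$.

We also use the removal lemma for linear systems, in the following form.

\begin{theorem}[{see \cite[Theorem~1]{KSV} and \cite{Sha}}]\label{thm:removal}
For all $u\ge1$ and $\varepsilon>0$ there is $\zeta>0$ with the following property. Let $K$ be a finite field, $W$ a subspace of $K^u$, and $X\subseteq K$. If $|W\cap X^u|\le\zeta|W|$, then $W\cap(X\setminus X')^u=\emptyset$ for some $X'\subseteq X$ with $|X'|\le\varepsilon|K|$.
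\end{theorem}

\section{Bounds on the Density of Linear Codes}\label{sec:bounds}

The results of this section hold for all values of the parameters.

\subsection{A Bound in Terms of the Volume}

We first improve the upper bound in~\eqref{eq:old}. The gain $\Delta_1$ below uses the fact that a projective line has only $Q+1$ points. The gain $\Delta_2$ is an instance of the Dawson--Sankoff inequality~\cite{DS}; we include it because it persists as $Q\to+\infty$.

\begin{theorem}\label{thm:upper}
Let $j=\lfloor\lambda\rfloor$ and define
\[
\Delta_1=\frac{\lambda}{(1+\lambda)^2(1+Q+Q\lambda)},\qquad
\Delta_2=\frac{(\lambda-j)(j+1-\lambda)}{(1+\lambda)(j+1)(j+2)}.
\]
Then
\[
(1-Q^{-k})\,\delta\ \le\ \frac1{1+\lambda}-\lambda\max\{\Delta_1,\Delta_2\}.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}(i) it suffices to bound $\kappa$, and we may assume $B\neq\emptyset$. Put $\rho=1/R$. Let $h:V\to F^r$ be a uniform linear map, and let $X$ count the points of $B$ in $\ker h$. For each of the $\lambda R$ points $x$ of $B$, let $Y_x$ have the law of $X-1$ conditioned on $x\subseteq\ker h$. Then
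\[
1-\kappa=\Pr[X>0]=\rho\sum_x\Ex\frac1{1+Y_x}.
\]
So it is enough to prove, for each $Y=Y_x$, that
\begin{equation}\label{eq:goal}
\Ex\frac1{1+Y}\ge\frac1{1+\lambda}+\Delta_i\qquad(i=1,2).
\end{equation}

Under the conditioning, $h$ induces a uniform linear map on $V/x$. Hence $Y=\sum_zw_zI_z$, where $z$ runs over the points of $V/x$, the variable $I_z$ indicates that $z$ is in the kernel, and $w_z\in\{0,\dots,Q\}$ counts the points of $B$ that project onto $z$. The $I_z$ are pairwise independent with mean $\rho$, so the mean $\mu$ and the variance $\sigma$ of $Y$ satisfy
\[
\mu=\lambda-\rho,\qquad\sigma=\rho(1-\rho)\sum_zw_z^2\ \ge\ (1-\rho)\mu\ \ge\ \lambda-\rho(1+\lambda).
\]
For distinct $z,z',z''$, the expectation of $(I_z-\rho)(I_{z'}-\rho)(I_{z''}-\rho)$ is $\rho^2(1-\rho)$ if the points are collinear, and $0$ otherwise. Any two points are collinear with $Q-1$ others, and $2w_{z'}w_{z''}\le w_{z'}^2+w_{z''}^2$. Therefore the sum of $w_zw_{z'}w_{z''}$ over ordered collinear triples is at most $(Q-1)(\sum_zw_z)(\sum_zw_z^2)$. It follows that
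\[
\Ex(Y-\mu)^3\le\rho(1-\rho)\sum_zw_z^3+(Q-1)\mu\sigma\le\bigl(Q+(Q-1)\mu\bigr)\sigma,
\]
and so $\Ex[(Y-\mu)^2(1+Y)]\le(1+Q+Q\lambda)\sigma$. The Cauchy--Schwarz inequality now gives
\begin{align*}
\Ex\frac1{1+Y}&=\frac1{1+\mu}+\frac1{(1+\mu)^2}\,\Ex\frac{(Y-\mu)^2}{1+Y}\\
&\ge\frac1{1+\lambda}+\frac{\rho}{(1+\lambda)^2}+\frac{\sigma}{(1+\lambda)^2(1+Q+Q\lambda)}.
\end{align*}
Inserting the lower bound on $\sigma$ proves~\eqref{eq:goal} for $i=1$.

Since $Y$ is an integer, $(Y-j)(Y-j-1)\ge0$. Equivalently,
\[
\frac1{1+Y}\ge\frac{2j+2-Y}{(j+1)(j+2)}.
\]
Taking expectations and using $\mu\le\lambda$ proves~\eqref{eq:goal} for $i=2$.
\end{proof}

\begin{remark}\label{rem:sharp}
Theorem~\ref{thm:upper} is asymptotically attained in the following cases.
\begin{itemize}
\item[(a)] Let $B=W\setminus W'$, where $W'\subset W$ are subspaces of dimensions $r+a$ and $r+a+1$. Then $\lambda=Q^a$. The kernel of $h$ avoids $B$ exactly when $h(W)\ne h(W')$, so
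\[
\delta\ge\kappa\ge(1-1/Q)\Bigl(1-\prod_{i=a+1}^{a+r}(1-Q^{-i})\Bigr)\sim\frac1{Q\lambda}\qquad\text{as }a,r\to+\infty.
\]
The upper bound is asymptotic to $(1-1/Q)/\lambda$, and the two agree for $Q=2$.
\item[(b)] Let $N=3$, $k=2$ and $Q\to+\infty$. A set of $b\le Q$ points of a conic meets $b(Q+1)-\binom b2$ lines. This gives $\delta=1-\lambda+\lambda^2/2+o(1)$, which is the bound with $\Delta_2$ for $\lambda\le1$.
\item[(c)] Let again $N=3$ and $k=2$, and let $Q\to+\infty$ through powers of $2$. A Denniston arc~\cite{Den} of fixed degree $2^a$ has $\lambda\to2^a-1$ and $\delta\to2^{-a}$; compare~\cite{DSV}. At these values of $\lambda$ no gain over $1/(1+\lambda)$ can be independent of $Q$.
\end{itemize}
\end{remark}

\subsection{A Bound in Terms of Subgroups}

Our next aim is to show that parts of $B$ with few additive relations between them are avoided almost independently. We begin by comparing two matroids.

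\begin{lemma}\label{lem:matroid}
Let $M$ and $M'$ be loopless matroids on $P$ such that every set dependent in $M'$ is dependent in $M$. Then
\[
|\chi(M)-\chi(M')|\le e^{|P|/R}\sum_\Gamma R^{1-|\Gamma|},
\]
where $\Gamma$ runs over the circuits of $M$ that are independent in $M'$.
\end{lemma}
\begin{proof}
Order $P$ linearly. A set $S$ contains no broken circuit of a matroid if and only if $S_x:=\{x\}\cup\{y\in S:y>x\}$ is independent for all $x\in P$. Hence $\NBC(M)\subseteq\NBC(M')$. If $S\in\NBC(M')\setminus\NBC(M)$, then some $S_x$ is independent in $M'$ and contains a circuit $\Gamma$ of $M$. This circuit is independent in $M'$, and $\Gamma\setminus\{\min\Gamma\}\subseteq S$. For a given $\Gamma$, the sum of $R^{-|S|}$ over all $S\supseteq\Gamma\setminus\{\min\Gamma\}$ is at most $R^{1-|\Gamma|}(1+1/R)^{|P|}$. The lemma follows from~\eqref{eq:whitney}.
\end{proof}

\begin{notation}\label{not:pieces}
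Let $L\ge0$, and for $1\le i\le L$ let $G_i\subseteq V$ be a subspace over a subfield $E_i$. We list as $H_1,\dots,H_T$ the groups $cG_i$, with one entry for each $i$ and each coset $cE_i^*$ in $F^*$. The \emph{remainder} is the cone $A:=B\setminus(H_1\cup\dots\cup H_T)$.
\end{notation}

\begin{theorem}\label{thm:decouple}
In Notation~\ref{not:pieces}, suppose that $B\cap H_t\cap H_{t'}=\emptyset$ whenever $t\ne t'$. Define
\[
\tau=2|B|^{5/4}\mE(A)^{1/4}+|B|\sum_{t\ne t'}|H_t\cap H_{t'}|,
\]
where the sum is over ordered pairs. Then
\[
\Bigl|\,\kappa-(1-1/R)^{|A|/(Q-1)}\prod_{i=1}^L\kappa_{E_i}(G_i)\Bigr|\le e^{Q\lambda}\,\frac{\tau}{R^2}.
\]
\end{theorem}
\begin{proof}
Let $P$ be the set of points of $B$, let $P_0$ be the set of points of $A$, and let $P_i$ consist of the points spanned by vectors of $B\cap G_i$. If $v\in B\cap G_i$ and $cv\in G_j$ with $c\in F^*$, then $v\in G_i\cap c^{-1}G_j$, and the hypothesis forces $i=j$ and $c\in E_i$. So $P$ is the disjoint union of $P_0,\dots,P_L$, and for $i\ge1$ the set $P_i$ is in bijection with the $E_i^*$-orbits in $B\cap G_i$.

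Let $M$ be the matroid of $F$-linear dependence on $P$. Let $M'$ be the direct sum of the free matroid on $P_0$ and the matroids of $E_i$-linear dependence on these orbits. Then
\[
\chi(M)=\kappa,\qquad\chi(M')=(1-1/R)^{|P_0|}\prod_{i=1}^L\kappa_{E_i}(G_i).
\]
Dependence in $M'$ implies dependence in $M$, so Lemma~\ref{lem:matroid} applies. It remains to count the circuits that occur in it.

Call $(y,y')\in B^2$ \emph{mixed} if no $H_t$ contains both $y$ and $y'$. We claim that for each $z\in V$ the equation
\[
y_1+y_2+y_3=z
\]
has at most $\tau$ solutions in $B^3$ with $(y_1,y_2)$ mixed. For $t\ne t'$ and a given $y_3$, at most $|H_t\cap H_{t'}|$ solutions have $y_1\in H_t$ and $y_2\in H_{t'}$. In all other mixed solutions, $y_1$ or $y_2$ lies in $A$. Let $f(v)$ count the pairs in $A\times B$ with sum $v$. Then $\sum_vf(v)^2$ counts the solutions of $x-x'=y-y'$ with $x,x'\in A$ and $y,y'\in B$, so it is at most $\mE(A)^{1/2}\mE(B)^{1/2}$ by the Cauchy--Schwarz inequality. As $\mE(B)\le|B|^3$, the number of solutions with $y_1\in A$ is
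\[
\sum_{y_3\in B}f(z-y_3)\le|B|^{1/2}\Bigl(\sum_vf(v)^2\Bigr)^{1/2}\le|B|^{5/4}\mE(A)^{1/4}.
\]
The same holds for $y_2\in A$, and the claim follows.

Now let $\Gamma$ be a circuit of $M$ that is independent in $M'$, and let $u=|\Gamma|$. Distinct points are independent, so $u\ge3$. Choose nonzero vectors $y_1,\dots,y_u$, one on each point of $\Gamma$, with sum zero. They do not all lie in one group $cG_i$, since the relation $\sum_jc^{-1}y_j=0$ in $G_i$ would make $\Gamma$ dependent in $M'$. Each $y_j$ lies in at most one $H_t$, so two of them form a mixed pair. Placing this pair first, we obtain $(u-2)!$ tuples in $B^u$ that have sum zero and begin with a mixed pair. Each tuple determines $\Gamma$. By the claim, there are at most $\tau|B|^{u-3}$ such tuples in total. Consequently,
\[
\sum_\Gamma R^{1-|\Gamma|}\le\sum_{u\ge3}\frac{\tau|B|^{u-3}}{(u-2)!\,R^{u-1}}\le\frac{\tau}{R^2}\,e^{|B|/R}.
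\]
Since $|P|+|B|=Q\lambda R$, the theorem follows.
\end{proof}

\section{Asymptotic Results over a Fixed Field}\label{sec:asy}

In this section $Q$ is fixed, while $V$, $B$ and $k$ depend arbitrarily on an index $\nu\in\mathbb N$, which we suppress. Such a sequence of densities need not converge. To avoid repeated passage to subsequences, we fix a non-principal ultrafilter $\mU$ on $\mathbb N$ and write $\ulim$ for the limit along it. The values of $\ulim$ on a bounded sequence, as $\mU$ varies, are exactly its accumulation points. ``Almost all $\nu$'' refers to a set in $\mU$.

\subsection{The Product Formula}

\begin{definition}
A \emph{frame} is a sequence of subgroups $G\subseteq V$ with $0<\ulim|G|/R<+\infty$. Frames $G$ and $G'$ are \emph{commensurable}, written $G\approx G'$, if $\ulim|G\cap G'|/R>0$. We put
\[
E(G):=\{0\}\cup\{c\in F^*:cG\approx G\}.
\]
\end{definition}

\begin{lemma}\label{lem:frames}
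Commensurability is an equivalence relation, and each class is closed under sums. For every frame $G$, the set $E(G)$ is a subfield of $F$, and $G$ is contained in a commensurable frame consisting of $E(G)$-subspaces of order at least $R$.
\end{lemma}
\begin{proof}
If $G\cap G'$ and $G'\cap G''$ have bounded index in $G'$, so does their intersection. This gives transitivity. If $G\approx G'$, then $G+G'$ is a frame because $|G+G'|=|G||G'|/|G\cap G'|$. It lies in the same class, since nested frames are commensurable.

The group $F^*$ acts on the classes, and $E(G)\setminus\{0\}$ is the stabilizer of the class of $G$. If $c,c'$ lie in it and $c+c'\ne0$, then $(c+c')G\subseteq cG+c'G\approx G$, so $c+c'\in E(G)$. Thus $E(G)$ is a subfield. The sum of the $cG$ over $c\in E(G)$ is an $E(G)$-linear frame containing $G$. For those $\nu$ where its order is below $R$, enlarge it to an $E(G)$-subspace of order $R$.
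\end{proof}

\begin{definition}\label{def:cluster}
A \emph{cluster} is an $F^*$-orbit of commensurability classes. Since $F^*$ is abelian, all frames in a cluster $\gamma$ have the same field $E(G)=:E_\gamma$. Choose a class in $\gamma$, and let $\mG_\gamma$ be the set of its frames that consist of $E_\gamma$-subspaces of order at least $R$. The \emph{mass} and the \emph{local density} of $\gamma$ are
\[
\lambda_\gamma:=\sup_{G\in\mG_\gamma}\ulim\lambda_{E_\gamma}(G),\qquad
\delta_\gamma:=\inf_{G\in\mG_\gamma}\ulim\delta_{E_\gamma}(G).
\]
\end{definition}

These numbers do not depend on the chosen class, because $B$ is a cone. For each $G\in\mG_\gamma$ there is an integer $a\ge0$ with $|G|=R|E_\gamma|^a$ for almost all $\nu$. Hence $\delta_{E_\gamma}(G)$ is a density of $E_\gamma$-linear codes of the constant dimension $a$.

\begin{lemma}\label{lem:local}
Suppose that $k\to+\infty$ and that $\lambda$ is bounded. Let $\gamma$ be a cluster and $E=E_\gamma$.
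\begin{itemize}
\item[(i)] We have $\delta_\gamma=\inf_{G\in\mG_\gamma}\ulim\kappa_E(G)\ge1-\lambda_\gamma$.
\item[(ii)] There is $G\in\mG_\gamma$ with $\ulim\delta_E(G)\le8\delta_\gamma$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $G\in\mG_\gamma$ and $a\ge1$. As $k\to+\infty$, the frame $G$ lies in some $G'\in\mG_\gamma$ with $|G'|\ge R|E|^a$ for almost all $\nu$. By Lemma~\ref{lem:basic},
\[
(1-2^{-a})\,\delta_\gamma\le\ulim\kappa_E(G')\le\ulim\kappa_E(G)\le\ulim\delta_E(G).
\]
Let $a\to+\infty$ and take the infimum over $G$. The bound $1-\lambda_\gamma$ then follows from Lemma~\ref{lem:basic}(ii).

(ii) The mass is finite because $|B|/R$ is bounded. Choose $G\in\mG_\gamma$ with $\ulim\lambda_E(G)>\lambda_\gamma-1/2$. For every $G'\in\mG_\gamma$ we have $G+G'\in\mG_\gamma$, and Lemma~\ref{lem:basic} gives
\[
\ulim\kappa_E(G')\ge\ulim\kappa_E(G+G')\ge\tfrac12\ulim\kappa_E(G)\ge\tfrac18\ulim\delta_E(G).
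\]
Now apply (i).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $Q$ be fixed. Suppose that $k,r\to+\infty$ and that $\lambda$ is bounded. Then $\lambda_0:=\ulim\lambda-\sum_\gamma\lambda_\gamma$ is nonnegative, and
\[
\ulim\delta=e^{-\lambda_0}\prod_\gamma\delta_\gamma .
\]
Here $\gamma$ runs over all clusters. At most countably many have positive mass, and the others have $\delta_\gamma=1$.
\end{theorem}
\begin{proof}
Fix $\Lambda$ with $|B|\le\Lambda R$ for all $\nu$. By Lemma~\ref{lem:basic}(i), $\ulim\delta=\ulim\kappa$.

\emph{Step 1: finitely many clusters.} Let $\gamma_1,\dots,\gamma_L$ be distinct clusters, with fields $E_i$, and let $G_i\in\mG_{\gamma_i}$. Write
\[
\lambda^{(i)}=\ulim\lambda_{E_i}(G_i),\qquad\kappa^{(i)}=\ulim\kappa_{E_i}(G_i),
\]
and define $H_1,\dots,H_T$ and $A$ as in Notation~\ref{not:pieces}. By the definition of clusters and of their fields, no two of the $H_t$ are commensurable. Hence $\ulim|H_t\cap H_{t'}|/R=0$ for $t\ne t'$. The nonzero vectors lying in two of the $H_t$ therefore form a cone $Z$ with $\ulim|Z|/R=0$.

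The frame $G_i$ contributes $(Q-1)/(|E_i|-1)$ groups to the list, and each meets $B$ in $|B\cap G_i|$ vectors. So
\begin{equation}\label{eq:mass}
\alpha:=\ulim\frac{|A|}{(Q-1)R}=\ulim\lambda-\sum_{i=1}^L\lambda^{(i)}.
\end{equation}
Since $\alpha\ge0$ for all choices, $\lambda_0\ge0$. Together with Lemma~\ref{lem:local}(i), this also proves the last sentence of the theorem.

Apply Theorem~\ref{thm:decouple} to the cone $B\setminus Z$, whose remainder is again $A$. By Lemma~\ref{lem:basic}(iii), removing $Z$ affects neither $\ulim\kappa$ nor the $\kappa^{(i)}$. Using $R\to+\infty$ and $Q\lambda\le2\Lambda$, we obtain
\begin{equation}\label{eq:finite}
\Bigl|\ulim\delta-e^{-\alpha}\prod_{i=1}^L\kappa^{(i)}\Bigr|\le2e^{2\Lambda}\Lambda^{5/4}\Bigl(\ulim\frac{\mE(A)}{R^3}\Bigr)^{1/4}.
\end{equation}

\emph{Step 2: a remainder of small energy.} Let $\varepsilon>0$, take $\theta$ from Theorem~\ref{thm:bsg}, and put $\varepsilon'=\min\{\varepsilon,\theta/Q\}$. Choose $\gamma_1,\dots,\gamma_L$ so that the other clusters have total mass less than $\varepsilon'$. Then choose the $G_i$ so that
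\begin{equation}\label{eq:choice}
\sum_{i=1}^L\bigl(\lambda_{\gamma_i}-\lambda^{(i)}\bigr)<\varepsilon',\qquad
\sum_{i=1}^L\bigl(\kappa^{(i)}-\delta_{\gamma_i}\bigr)<\varepsilon'.
\end{equation}
All summands are nonnegative, and each requirement can be met separately, by Definition~\ref{def:cluster} and Lemma~\ref{lem:local}(i). Both are preserved when the $G_i$ are enlarged, so taking sums meets them simultaneously.

We claim that $\mE(A)<\varepsilon R^3$ for almost all $\nu$. Otherwise Theorem~\ref{thm:bsg} yields a frame $G$ with $\ulim|A\cap G|/R\ge\theta$. Let $\gamma$ be its cluster. Since $A$ is a cone, we may multiply $G$ by a scalar and enlarge it by Lemma~\ref{lem:frames}, and so assume $G\in\mG_\gamma$. Then $\lambda_\gamma\ge\theta/Q\ge\varepsilon'$, which forces $\gamma=\gamma_i$ for some $i$. But $A$ is disjoint from $G_i$, so the frame $G+G_i\in\mG_{\gamma_i}$ shows that
\[
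\lambda_{\gamma_i}\ge\ulim\lambda_{E_i}(G+G_i)\ge\lambda^{(i)}+\theta/Q.
\]
This contradicts~\eqref{eq:choice} and proves the claim.

\emph{Step 3: passing to the limit.} By~\eqref{eq:mass} and our choices, $|\alpha-\lambda_0|\le2\varepsilon$. All $\kappa^{(i)}$ and $\delta_\gamma$ lie in $[0,1]$, and $1-\delta_\gamma\le\lambda_\gamma$. Hence $|\prod_i\kappa^{(i)}-\prod_\gamma\delta_\gamma|\le2\varepsilon$. Now~\eqref{eq:finite} gives
\[
\Bigl|\ulim\delta-e^{-\lambda_0}\prod_\gamma\delta_\gamma\Bigr|\le4\varepsilon+2e^{2\Lambda}\Lambda^{5/4}\varepsilon^{1/4},
\]
and $\varepsilon$ was arbitrary.
\end{proof}

When the structured part of the ball is a union of subgroups, the local densities can be written down. The limits in the next statement are ordinary ones.

\begin{corollary}\label{cor:union}
Let $Q$ and $T\ge0$ be fixed and let $k,r\to+\infty$. Suppose that $B=(A\cup H_1\cup\dots\cup H_T)\setminus\{0\}$, where:
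\begin{itemize}
\item[(a)] the $H_t$ are subgroups, permuted by $F^*$ in a way that does not depend on $\nu$, with $|H_t|=g_tR$ for constants $g_t$ and $|H_t\cap H_{t'}|=o(R)$ for $t\neq t'$;
\item[(b)] $A$ is a cone with $|A|/((Q-1)R)\to\alpha<+\infty$, and $|A\cap G|=o(R)$ uniformly over the subgroups $G$ of order at most $R$.
\end{itemize}
Let $E_t=\{c\in F:cH_t\subseteq H_t\}$. Then
\[
\delta\to e^{-\alpha}\prod_t\prod_{j\ge1}\bigl(1-g_t|E_t|^{-j}\bigr),
\]
where $t$ runs over representatives of the $F^*$-orbits. In particular, $\delta\to e^{-\alpha}$ if $T=0$.
\end{corollary}
\begin{proof}
Fix $\mU$. Every frame $G$ satisfies $\ulim|A\cap G|/R=0$. Indeed, if $|G|>R$, then a random subgroup of $G$ of order $R$ contains each nonzero element with probability $(R-1)/(|G|-1)$, and (b) applies to that subgroup.

By (a), the $H_t$ are pairwise incommensurable frames with $E(H_t)=E_t$. A frame commensurable with none of them contains $o(R)$ elements of $B$, where $o(R)$ is now meant along $\mU$. If $G\in\mG_\gamma$ contains $H_t$, then $B\cap G$ consists of $H_t\setminus\{0\}$ and $o(R)$ further vectors. So the clusters of positive mass correspond to the orbits of the $H_t$, their masses are $g_t/(|E_t|-1)$, and $\lambda_0=\alpha$. By Lemmas~\ref{lem:basic}(ii) and~\ref{lem:local}(i), their local densities are $\ulim\kappa_{E_t}(H_t)$. Finally, $\kappa_{E_t}(H_t)$ is the probability that a random $E_t$-linear map $H_t\to F^r$ is injective, which equals $\prod_{j=1}^{\dim_{E_t}H_t}(1-g_t|E_t|^{-j})$. The value given by Theorem~\ref{thm:main} is thus the stated one, for every $\mU$.
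\end{proof}

\subsection{A Criterion for Sparsity}

The product formula reduces the question of sparsity to codes of bounded dimension, where the removal lemma is available.

\begin{theorem}\label{thm:sparse}
We always have $\delta\le\min\{\beta,\,2/(1+\lambda)\}$. Conversely, for every $Q$ and $\varepsilon>0$ there is $\zeta=\zeta(Q,\varepsilon)>0$ such that, for all $V$, $D$, $k$ and $d$,
\[
\lambda\le1/\varepsilon\ \text{ and }\ \beta\ge\varepsilon\quad\Longrightarrow\quad\delta\ge\zeta .
\]
In particular, for fixed $Q$, good codes are sparse if and only if $\min\{\beta,1/\lambda\}\to0$, where $1/0=+\infty$.
\end{theorem}
\begin{proof}
Every good code contains one of the $\beta R$ points of an optimal cone $S$, and each point lies in a proportion $(Q^k-1)/(Q^N-1)\le1/R$ of the codes. So $\delta\le\beta$. The bound $2/(1+\lambda)$ follows from Theorem~\ref{thm:upper}.

If the converse fails, there is a sequence with $\lambda\le1/\varepsilon$, $\beta\ge\varepsilon$ and $\delta\to0$. After passing to a subsequence, $k$ is constant, or $r$ is constant, or both tend to infinity. In each case we find a subfield $E$ and an $E$-linear frame $G$ with
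\begin{equation}\label{eq:witness}
|G|\ge R\qquad\text{and}\qquad\ulim\delta_E(G)=0 .
\end{equation}
If $k$ is constant, take $E=F$ and $G=V$. If $r$ is constant, then $|B|$ is bounded. Take $E=F$ and a subspace $G\supseteq B$ of bounded order at least $R$; then $\delta_F(G)\le4\kappa_F(G)=4\kappa\le4\delta$. In the third case, Theorem~\ref{thm:main} gives $\prod_\gamma\delta_\gamma=0$. Since $\sum_\gamma(1-\delta_\gamma)\le\sum_\gamma\lambda_\gamma$ is finite, some factor vanishes, and Lemma~\ref{lem:local}(ii) gives~\eqref{eq:witness}.

Let $a$ be the integer with $|G|=R|E|^a$ for almost all $\nu$. We have $a\ge1$, because the zero subspace avoids $B$. Identify $G$, as an $E$-space, with an extension field $K$ of $E$. Put $u=|E|^a-1$ and
\[
X=G\setminus(B\cup\{0\}),\qquad
W=\bigl\{(c_1x_1+\dots+c_ax_a)_{c\in E^a\setminus\{0\}}:x\in K^a\bigr\}\subseteq K^u.
\]
Then $W$ is a $K$-subspace of dimension $a$. The element of $W$ given by $x$ lies in $X^u$ exactly when $x_1,\dots,x_a$ is a basis of an $E$-subspace disjoint from $B$. Hence $|W\cap X^u|\le\delta_E(G)|W|$.

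By~\eqref{eq:witness} and Theorem~\ref{thm:removal}, for almost all $\nu$ there is $X'\subseteq X$ with $|X'|\le\frac12\varepsilon|E|^{-a}|G|=\frac12\varepsilon R$ such that $B\cup X'$ meets every $a$-dimensional $E$-subspace of $G$. Every code has index $R$ in $V$, so it meets $G$ in an $E$-subspace of dimension at least $a$. Therefore $B\cup F^*X'$ meets every code, and $\beta\le|X'|/R\le\varepsilon/2$. This is a contradiction.
\end{proof}

\begin{remark}
Neither term can be dropped from $\min\{\beta,1/\lambda\}$. If $B\cup\{0\}$ is a subspace of dimension $r+1$, then $\delta=0$ and $\lambda<2$. In Remark~\ref{rem:sharp}(a), with $r\ge1$ and $a\to+\infty$, good codes are sparse although $\beta\ge1/Q$. To see the latter, take a hyperplane of $V$ meeting $W$ in $W'$. All codes inside it are good, and each point lies in a proportion at most $Q/R$ of them.
\end{remark}

For small balls the criterion becomes explicit.

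\begin{corollary}
Let $Q$ be fixed, $k\ge2$ and $r\to+\infty$. Suppose that $\limsup\lambda<Q/(Q-1)+Q^{-1/2}$. Then good codes are sparse if and only if there are $F$-subspaces $W$ of dimension $r+1$ with $|W\setminus B|=o(R)$.
\end{corollary}
\begin{proof}
Such a subspace meets every code nontrivially, so its existence gives $\beta\to0$. Conversely, sparsity gives $\beta\to0$ by Theorem~\ref{thm:sparse}. For large $\nu$ and an optimal $S$, the cone $B\cup S$ then has fewer than $Q^r+\dots+Q+1+Q^{r-1}\sqrt Q$ points. By a theorem of Beutelspacher~\cite{Beu}, a point set of this size that meets all subspaces of codimension $r$ contains every point of some subspace $W$ of dimension $r+1$. Thus $|W\setminus B|\le|S|+1=o(R)$.
\end{proof}

\section{Application I: MDS Codes with a Fixed Linearity Degree}\label{sec:mds}

Let $V=\F_{q^m}^n$ carry the Hamming metric, with $m=\ell s$ and $Q=q^\ell$. An MDS code of minimum distance $d$ has cardinality $q^{m(n-d+1)}$. We write $\phi(x)=\prod_{j\ge1}(1-x^j)$.

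\begin{theorem}\label{thm:mds}
Fix $q$, $\ell$ and $2\le d\le n$. As $s\to+\infty$, the density of MDS codes among the $\F_{q^\ell}$-linear codes of cardinality $q^{m(n-d+1)}$ tends to
\[
\phi(q^{-\ell})^{\binom n{d-1}}.
\]
In particular, these codes are not sparse.
\end{theorem}
\begin{proof}
Here $k=s(n-d+1)$ and $r=s(d-1)$. The ball of radius $d-1$ is the union of the $\binom n{d-1}$ spaces of vectors supported on a given set of $d-1$ coordinates. Each is $F$-linear of order $R$, and two of them share at most $R/q^m$ vectors. Apply Corollary~\ref{cor:union} with $A=\emptyset$.
\end{proof}

For $q=2$, $\ell=1$, $n=4$ and $d=3$ the limit is about $5.8\cdot10^{-4}$, while the upper bound of~\cite[Theorem~4.8]{GHRW} is $1/4$.

\section{Application II: MSRD Codes with a Fixed Linearity Degree}\label{sec:msrd}

We keep $V=\F_{q^m}^n$, $m=\ell s$ and $Q=q^\ell$, and divide the coordinates into $t\ge2$ blocks of length $\eta$, so that $n=t\eta$. The rank of a block is the dimension of the $\F_q$-span of its entries, and the sum-rank weight adds the ranks of the blocks. An MSRD code of minimum distance $d$ has cardinality $q^{\max\{m,\eta\}(t\min\{m,\eta\}-d+1)}$. Their density is studied in~\cite[Section~6]{GHRW} for $q\to+\infty$. We treat growing $s$ and growing $\eta$.

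\begin{theorem}
Fix $q$, $\ell$, $t$ and $d\ge2$, and let $\delta$ be the density of MSRD codes among the $\F_{q^\ell}$-linear codes of that cardinality.
\begin{itemize}
\item[(i)] If $\eta$ is fixed, $d\le t\eta$ and $s\to+\infty$, then
\[
\delta\to\phi(q^{-\ell})^{T},\qquad\text{where}\quad T=\sum_{\substack{u_1+\dots+u_t=d-1\\0\le u_i\le\eta}}\ \prod_{i=1}^t\qbin{\eta}{u_i}{q}.
\]
\item[(ii)] If $s$ is fixed, $d\le tm$ and $\eta\to+\infty$ through multiples of $\ell$, then
\[
\delta\to\prod_U\phi\bigl(|E_U|^{-1}\bigr).
\]
Here $U=(U_1,\dots,U_t)$ runs over representatives of the $\F_{q^\ell}^*$-orbits of tuples of $\F_q$-subspaces of $\F_{q^m}$ with $\sum_i\dim U_i=d-1$, and $E_U=\{c\in\F_{q^\ell}:cU_i\subseteq U_i\text{ for all }i\}$.
\end{itemize}
\end{theorem}
\begin{proof}
In both cases $k,r\to+\infty$, and we apply Corollary~\ref{cor:union} with $A=\emptyset$.

(i) For $m\ge\eta$ we have $R=q^{m(d-1)}$. For $0\le u\le\eta$, a block has rank at most $u$ exactly when it lies in the $\F_{q^m}$-span of a $u$-dimensional subspace of $\F_q^\eta$. So the ball of radius $d-1$ is the union of the $\F_{q^m}$-spans of the $T$ spaces $U_1\times\dots\times U_t$ with $U_i\subseteq\F_q^\eta$ and $\sum_i\dim U_i=d-1$. These spans are $F$-linear of order $R$, and two of them share at most $R/q^m$ vectors.

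(ii) For $\eta\ge m$ we have $R=q^{\eta(d-1)}$. The ball is the union of the groups $H_U=U_1^\eta\times\dots\times U_t^\eta$, taken over all tuples $U$ of total dimension $d-1$. They have order $R$, two of them share at most $R/q^\eta$ vectors, and $cH_U=H_{cU}$ for $c\in F^*$.
\end{proof}

\begin{remark}
Part (ii) shows that different subfields can occur together in Theorem~\ref{thm:main}. For $m=\ell=t=2$ and $d=3$ there are $q+1$ orbits with $E_U=\F_q$ and two with $E_U=\F_{q^2}$. The limit is $\phi(q^{-1})^{q+1}\phi(q^{-2})^2$.
\end{remark}

\subsection*{Conclusion and Outlook}

Over a fixed field, the density of good linear codes at the threshold is asymptotically determined by the size of the cone $B$ and by its intersections with subgroups of order comparable to $Q^r$. It tends to zero there only when a negligible enlargement of $B$ meets every code.

Several questions remain. Our proof of Theorem~\ref{thm:sparse} is by compactness and gives no explicit value of $\zeta(Q,\varepsilon)$. For large $\lambda$ and $k$, the best constant $c$ in a bound $\delta\le(c+o(1))/\lambda$ lies between $1/Q$ and $1-1/Q$, and we do not know it for $Q>2$. Finally, when $Q\to+\infty$, algebraic varieties lead to non-Poisson limits, as Remark~\ref{rem:sharp}(b) and~\cite{ADKL} show. A product formula for growing fields would have to account for them.

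\begin{thebibliography}{99}

\bibitem{AG} J.~Antrobus and H.~Gluesing-Luerssen, \emph{Maximal Ferrers diagram codes: Constructions and genericity considerations}, IEEE Transactions on Information Theory \textbf{65} (2019), 6204--6223.

\bibitem{App} R.~Appuswamy, M.~Bazzani, S.~Congero, J.~Connelly, M.~Ekaireb, and K.~Zeger, \emph{Probability of super-regular matrices and MDS codes over finite fields}, arXiv:2603.20983 (2026).

\bibitem{ADKL} S.~Asgarli, L.~Duan, N.~Kaplan, and K.-W. Lai, \emph{A geometric approach to the density of rank-metric codes}, arXiv:2609.21189 (2026).

\bibitem{BS} A.~Balog and E.~Szemer\'edi, \emph{A statistical theorem of set addition}, Combinatorica \textbf{14} (1994), 263--268.

\bibitem{Beu} A.~Beutelspacher, \emph{Blocking sets and partial spreads in finite projective spaces}, Geometriae Dedicata \textbf{9} (1980), 425--449.

\bibitem{BB} S.~Bezrukov and A.~Blokhuis, \emph{A Kruskal--Katona type theorem for the linear lattice}, European Journal of Combinatorics \textbf{20} (1999), 123--130.

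\bibitem{Bjo} A.~Bj\"orner, \emph{The homology and shellability of matroids and geometric lattices}, Matroid Applications, Cambridge University Press, 1992, pp.~226--283.

\bibitem{CR} H.~Crapo and G.-C. Rota, \emph{On the Foundations of Combinatorial Theory: Combinatorial Geometries}, MIT Press, 1970.

\bibitem{DS} D.~A. Dawson and D.~Sankoff, \emph{An inequality for probabilities}, Proceedings of the American Mathematical Society \textbf{18} (1967), 504--507.

\bibitem{DSV} S.~De~Winter, J.~Schillewaert, and J.~Verstraete, \emph{Large incidence-free sets in geometries}, Electronic Journal of Combinatorics \textbf{19} (2012), no.~4, P24.

\bibitem{Den} R.~H.~F. Denniston, \emph{Some maximal arcs in finite projective planes}, Journal of Combinatorial Theory \textbf{6} (1969), 317--319.

\bibitem{Gow} W.~T. Gowers, \emph{A new proof of Szemer\'edi's theorem for arithmetic progressions of length four}, Geometric and Functional Analysis \textbf{8} (1998), 529--551.

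\bibitem{GS} B.~Green and O.~Sisask, \emph{On the maximal number of 3-term arithmetic progressions in subsets of $\mathbb Z/p\mathbb Z$}, Bulletin of the London Mathematical Society \textbf{40} (2008), 945--955.

\bibitem{GHRW} A.~Gruica, A.-L. Horlemann, A.~Ravagnani, and N.~Willenborg, \emph{Densities of codes of various linearity degrees in translation-invariant metric spaces}, arXiv:2208.10573 (2022).

\bibitem{GR} A.~Gruica and A.~Ravagnani, \emph{Common complements of linear subspaces and the sparseness of MRD codes}, SIAM Journal on Applied Algebra and Geometry \textbf{6} (2022), 79--110.

\bibitem{HHLT} J.~Hao, H.~Huang, G.~Livshyts, and K.~Tikhomirov, \emph{Distribution of the minimal distance of random linear codes}, arXiv:1912.12833.

\bibitem{KM} V.~A. Kopyttsev and V.~G. Mikhailov, \emph{Poisson-type theorems for the number of special solutions of a random linear inclusion}, Diskretnaya Matematika \textbf{22} (2010), no.~2, 3--21.

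\bibitem{KSV} D.~Kr\'al', O.~Serra, and L.~Vena, \emph{A removal lemma for systems of linear equations over finite fields}, Israel Journal of Mathematics \textbf{187} (2012), 193--207; arXiv:0809.1846.

\bibitem{Met} K.~Metsch, \emph{How many $s$-subspaces must miss a point set in $\mathrm{PG}(d,q)$}, Journal of Geometry \textbf{86} (2006), 154--164.

\bibitem{Mik} V.~G. Mikhailov, \emph{Limit theorems for the number of solutions of a system of random linear equations belonging to a given set}, Diskretnaya Matematika \textbf{19} (2007).

\bibitem{NHRR} A.~Neri, A.-L. Horlemann-Trautmann, T.~Randrianarisoa, and J.~Rosenthal, \emph{On the genericity of maximum rank distance and Gabidulin codes}, Designs, Codes and Cryptography \textbf{86} (2018), 341--363.

\bibitem{Qiu} J.~Qiu, \emph{The MDS probability of a random linear code at every rate}, arXiv:2612.33565 (2026).

\bibitem{Ruz} I.~Z. Ruzsa, \emph{An analog of Freiman's theorem in groups}, Ast\'erisque \textbf{258} (1999), 323--326.

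\bibitem{Sha} A.~Shapira, \emph{A proof of Green's conjecture regarding the removal properties of sets of linear equations}, Journal of the London Mathematical Society \textbf{81} (2010), 355--373.

\bibitem{Whi} H.~Whitney, \emph{A logical expansion in mathematics}, Bulletin of the American Mathematical Society \textbf{38} (1932), 572--579.

\end{thebibliography}

\paragraph*{Attribution.} The idea of splitting a set into structured pieces with few additive relations between them and a remainder of small energy, which underlies Section~\ref{sec:asy}, is taken from additive combinatorics; see the structure theorem of Green and Sisask~\cite{GS}.

\end{document}
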